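# Online Cloud Resource Provisioning Under Random Forecast Errors: Tight Competitive Ratios for Linear Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Chen, Liu and Yang gave a $c(1+\ln\theta)$-competitive algorithm for spending a budget online when marginal utilities are forecast within a factor $c$ and the forecasts range over a factor $\theta$. Their analysis treats forecast errors as adversarial, whereas their experiments draw them at random. We determine how far the factor $c$ can be reduced for random errors. In our model, utilities are linear, their slopes are fixed by an oblivious adversary and range over a factor $\theta$, and each slope is revealed after its slot. The multiplicative errors are i.i.d. with a known density that is positive on its range, and performance is measured in expectation. Without a per-slot cap, we characterize the optimal coefficient of $\ln\theta$ for every such error law and show that its supremum over laws is $c$. For uniform errors the optimal ratio is exactly $\gamma+\ln(\theta/\gamma)$ when $\theta\ge\gamma=2-1/c$. If the logarithmic error is a sum of $n$ i.i.d. uniform variables, the optimal ratio exceeds $\ln\theta$ by $\Theta(1)$ for $n=1$, by $\frac{\ln^2c}{8}\ln\ln\theta+O(1)$ for $n=2$, and by $\Theta(\ln\theta)$ for $n\ge3$. Algorithms that use only the forecasts lose a constant factor under every such law. The upper bounds, and the constant-factor loss for $n\ge3$, extend to per-slot caps that are rational fractions of the budget.**

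## I. Introduction

An enterprise that rents cloud resources at spot prices must often commit money before it knows how much service that money will buy. It holds a forecast for the current slot and learns the true figure afterwards. Under a fixed budget, it must hedge against both future prices and the error in the present forecast.

Liu, Chen, Liu and Yang [1] formalized this as the online resource provisioning problem (ORP). The marginal utility of a slot lies between a forecast and $c$ times that forecast, and forecasts range over a factor $\theta$. Their algorithm CRT is $c(1+\ln\theta)$-competitive, and the lower bound they give is $1+\ln\theta$. Their experiments use linear utilities and draw each forecast at random from an interval around the true value. This suggests a model in which prices are arbitrary and only the errors are random. We ask how much of the factor $c$ is necessary in that model.

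With exact forecasts, the problem is a form of one-way trading [2], and the optimal ratio is $1+\ln\theta$ [3], [4]. Random noise has been studied in several related problems. Prophet inequalities with noisy observations [5], [6] and noisy reward selection [7] assume that the values themselves are random. Cardas, Perotin and Simon [8] study ski rental with uniform stochastic signals. The closest information model is that of Mahdian, Mao and Wang [9], where values are adversarial and the noise laws are known. Their decision maker sees all observations at once and minimizes additive regret. To our knowledge, no lower bound above $1+\ln\theta$ was known for the model studied here.

Our results concern linear utilities, an oblivious adversary, and a known error law with a positive density (Section II). The first four are for ORP\*, the problem without a per-slot cap.

- For every error law $F$, the optimal ratio is $(\kappa(F)+o(1))\ln\theta$, where $\kappa(F)$ is the value of a one-dimensional feasibility problem. Moreover, $\sup_F\kappa(F)=c$. Thus the coefficient in [1] cannot be improved for all laws at once, even with randomization and feedback (Theorem 1).
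- For uniform errors, we find the optimal ratio for every $c>1$ and $\theta\ge1$. It exceeds $1+\ln\theta$ by less than $1-\ln2$, however large $c$ is (Theorem 2).
- For triangular logarithmic errors, the optimal ratio is $\ln\theta+\frac{\ln^2c}{8}\ln\ln\theta+O(1)$ (Theorem 3).
- Algorithms that, like CRT, ignore the realized utilities have a coefficient of $\ln\theta$ bounded away from 1, for each error law (Theorem 4).
- The upper bounds hold for rational per-slot caps (Theorem 5). For any fixed cap, a constant-factor loss is unavoidable if the logarithmic error is at most $d$ with probability $o(d^2)$ (Theorem 6).

Our algorithms follow the ratio-pursuit principle of [1], [2], [4], but pursue the ratio in expectation. Theorem 5 adapts the PARL scheme of [1]. The lower bounds examine a state that minimizes a potential among all states that the algorithm can reach, in the spirit of Ekeland's variational principle [10]. The borderline in Theorem 3 has an analogue in location estimation, where a density that vanishes linearly at an endpoint also produces a logarithmic correction [11].

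Section II gives the model. Section III treats ORP\*, and Section IV treats per-slot caps. Section V evaluates the bounds at the error level used in [1], and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

*a) Cost and Cost Constraints:* In slot $t=1,\dots,T$, the enterprise spends $x_t\in[0,\delta]$, subject to $\sum_tx_t\le\Delta$. The horizon $T$ is unknown. We normalize $\Delta=1$, so that $\delta\in(0,1]$. As in [1], ORP\* is the case $\delta=1$.

*b) Quality of Service:* Slot $t$ yields quality of service (QoS) $u_tx_t$. We call $u_t$ the *value* of the slot.

**Assumption 1.** The input $u_{1:T}$ is fixed in advance, with $u_t\in[L,U]$ and $\theta=U/L$.

Here $\theta$ is the range of the true values, as in the experiments of [1]. Our algorithms need $\theta$ but neither $L$ nor $U$. Our lower bounds allow both to be known, and there we take $[L,U]=[1,\theta]$.

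*c) Information Revealing Manner:* The enterprise sees a forecast $p_t$ before choosing $x_t$, and sees $u_t$ afterwards.

**Assumption 2.** We have $p_t=u_te^{-D_t}$, where the $D_t$ are independent copies of a variable $D$ with known distribution function $F$. The variable $D$ has a density that is positive almost everywhere on $[0,w]$ and zero elsewhere, where $w=\ln c>0$.

Hence $p_t\le u_t\le cp_t$, as required in [1].

### B. Online Optimization Problem Formulation

An online algorithm chooses $x_t$ as a measurable function of $p_{1:t}$, $u_{1:t-1}$ and a random seed. It must respect the constraints for every realization. It is *forecast-only* if $x_t$ does not depend on $u_{1:t-1}$. Let $Q^*(u_{1:T})$ be the offline optimum for the true values. In ORP\* it equals $\max_tu_t$.

**Definition 1.** An algorithm is *$\omega$-competitive* if $\omega\,\mathbb E\sum_tu_tx_t\ge Q^*(u_{1:T})$ for every input. The infimum of the achievable $\omega$ is denoted by $\mathrm{CR}_\delta(F,\theta)$, and $\mathrm{CR}^*=\mathrm{CR}_1$.

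Asymptotic statements refer to $\theta\to\infty$ with $F$ and $\delta$ fixed.

The standard increasing input [2]–[4] gives
$$\mathrm{CR}_\delta(F,\theta)\ge1+\ln\theta.\tag{1}$$
Indeed, present each value $\theta^{j/n}$, $j=0,\dots,n$, for $\lceil1/\delta\rceil$ slots, and let $y_j$ be the expected spending at level $j$. The input may stop after any level, so $\omega\sum_{i\le j}\theta^{i/n}y_i\ge\theta^{j/n}$. Summation by parts gives $\omega\ge\omega\sum_jy_j\ge1+n(1-\theta^{-1/n})$. Now let $n\to\infty$.

## III. Online Algorithm Design and Analysis for ORP\*

For a bounded measurable $h:(0,\infty)\to[0,\infty)$, write
$$\bar h(u)=\mathbb E\,h(ue^{-D}).$$
In logarithmic coordinates this is the convolution of a bounded function with a density, so $\bar h$ is continuous. By Assumption 2,
$$\bar h(u)=0\quad\Longrightarrow\quad h=0\text{ a.e. on }[u/c,u].\tag{2}$$

For $k\ge1$ and $\rho>0$, the solutions $g\ge0$ of
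$$g\le k\ln(1+\rho g)\tag{3}$$
form an interval $[0,G_k(\rho)]$, by concavity. The endpoint is nondecreasing in $k$ and $\rho$, and
$$\ln^+(k\rho)\le G_k(\rho)\le2k\ln^+(k\rho).\tag{4}$$
For the left inequality, $g=\ln(k\rho)\ge0$ satisfies $k\ln(1+\rho g)\ge\ln(1+ge^g)\ge g$. For the right one, a solution $g=ky>0$ satisfies $k\rho\ge(e^y-1)/y\ge e^{y/2}$.

### A. Online Algorithm Design for ORP\*

Algorithm 1 maintains $z$ and $r$, which equal $\omega$ times the expected QoS and $\omega$ times the expected remaining budget. It can compute both because the past values are revealed.

**Algorithm 1: Expectation Tracker with parameter $\omega\ge1$**

1. Spend $x_1=1/\omega$ and observe $u_1$. Set $z=u_1$, $r=\omega-1$ and $M=\theta u_1$.
2. In each later slot, spend nothing if $z\ge M$. Otherwise:
   - Choose a function $h$ that depends only on $(z,r,M)$.
   - Spend $x_t=R\,h(p_t)/r$, where $R$ is the budget actually remaining.
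   - Observe $u_t$, and set $z\leftarrow z+u_t\bar h(u_t)$ and $r\leftarrow r-\bar h(u_t)$.

**Lemma 1.** Suppose that every chosen $h$ satisfies $0\le h\le r$ and $\bar h(u)\ge1-z/u$ for all $0<u\le M$. Then Algorithm 1 is feasible and $\omega$-competitive for ORP\*.

*Proof.* When $z<M$, the hypotheses give $r\ge\bar h(M)>0$ and $x_t\le R$. For a fixed input, $z$, $r$ and $h$ are not random, and $p_t$ is independent of $R$. So if $\omega\mathbb ER=r$ before slot $t$, then $\omega\mathbb Ex_t=\bar h(u_t)$. By induction, $\omega\mathbb ER=r$ throughout, and $z$ is $\omega$ times the expected QoS. Every value is at most $M$, so $z\ge u_t$ after slot $t$. Finally, $z$ never decreases. □

We write $z'$ for the updated value of $z$. By (3),
$$\bar h(u)\le G_k(u/z)\quad\Longleftrightarrow\quad\bar h(u)\le k\ln(z'/z).\tag{5}$$

### B. Critical States of an Arbitrary Algorithm

The next lemma holds for every $\delta$. Fix an $\omega$-competitive algorithm and a first value $a\in[1,\theta]$. The *state* of an input is $(z,r,q)$, where
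$$z=\omega\,\mathbb E\sum_tu_tx_t,\qquad r=\omega\Big(1-\mathbb E\sum_tx_t\Big),$$
and $q$ starts at 0 and is updated by $q\leftarrow q+\delta(u_t-q)^+$. Let $\mathcal S$ be the closure of the set of states of inputs that begin with $a$.

**Lemma 2.** The set $\mathcal S$ is compact, and its points satisfy $\delta a\le q\le z$. For each $(z,r,q)\in\mathcal S$ there is a measurable $h$ with values in $[0,r]$ such that
$$\big(z+u\bar h(u),\ r-\bar h(u),\ q+\delta(u-q)^+\big)\in\mathcal S\qquad\text{for all }u\in[1,\theta].$$

*Proof.* When a slot is appended, an offline solution can either stay unchanged or be scaled by $1-\delta$ and spend $\delta$ on the new slot. Hence $q\le Q^*$ by induction, and $\delta a\le q\le z\le\omega\theta$. Also $0\le r\le\omega$. This proves the first sentence.

For the state of an actual input, let $h(p)$ be $\omega$ times the expected spending in the next slot if its forecast is $p$. Feasibility gives $h\le r$. The history does not depend on the next value and is independent of the next error, so $h$ has the stated property.

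For a limit of actual states, take a subsequence along which their functions $h_n$ converge weak\* in $L^\infty(0,\infty)$. The limit has a version $h$ with values in $[0,r]$. Forecasts have densities, so $\bar h_n(u)\to\bar h(u)$ for every $u$. The claim follows because $\mathcal S$ is closed. □

**Lemma 3.** Let $\delta=1$. Let $\psi$ be positive, continuous and nonincreasing on $[a,\infty)$, and put $C_\psi=\inf_{g\ge1}\big(g-\int_a^{ag}\psi\big)$. Then there are $z\ge a$, $r\ge0$ and $0\le h\le r$ such that
$$\omega\ge r+\int_a^z\psi+C_\psi,\tag{6}$$
$$1-\frac zu\ \le\ \bar h(u)\ \le\int_z^{z+u\bar h(u)}\psi\qquad\text{for all }u\in[1,\theta].\tag{7}$$
In particular, $\bar h(u)=0$ whenever $u\in[1,\theta]$ and $u\psi(z)<1$.

*Proof.* Minimize $r+\int_a^z\psi$ over $\mathcal S$, and take $h$ from Lemma 2. The one-slot input has state $(ag,\omega-g,a)$ for some $g\ge1$. Comparing the minimizer with it gives (6).

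Every successor of the minimizer lies in $\mathcal S$, so its first coordinate is at least $\max\{q,u\}$. This is the left side of (7). Its potential is at least the minimum, which is the right side. The last claim follows from $\bar h(u)\le u\psi(z)\bar h(u)$. □

If $\psi(y)\le a/y$, then $C_\psi\ge a-a\ln a$. If $a=1$ and $\psi\le1$, then $C_\psi=1$.

### C. The Optimal Coefficient for Every Error Law

**Definition 2.** For $k\ge1$, a *$k$-profile* is a bounded measurable $\phi\ge0$ such that
$$1-1/\rho\le\bar\phi(\rho)\le G_k(\rho)\qquad\text{for all }\rho>0.\tag{8}$$
Let $\kappa(F)$ be the infimum of the $k\ge1$ for which a $k$-profile exists.

The left inequality keeps the algorithm competitive if the input stops. The right one limits its spending to $k$ per unit increase of $\ln z$. Noise limits how fast $\bar\phi$ can rise from zero, as the next lemma shows.

**Lemma 4.** Let $k\ge1$ and $s>0$. If $\phi\ge0$ is bounded and measurable and $\bar\phi\le G_k$ on $[1/k,ce^s/k]$, then
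$$\int_0^s\bar\phi(e^y/k)\,dy\le k(s+w)^2F(s).$$

*Proof.* Put $\chi(y)=\phi(e^y/k)$ and $m=\int_0^s\chi$. By (4) and (2), $\chi=0$ a.e. on $[-w,0]$. Hence the left side equals $\mathbb E\int_{-D}^{s-D}\chi\le mF(s)$. Moreover, by (4),
$$m\le\mathbb E\int_{-D}^{s+w-D}\chi=\int_0^{s+w}\bar\phi(e^y/k)\,dy\le k(s+w)^2.\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{\theta\to\infty}\frac{\mathrm{CR}^*(F,\theta)}{\ln\theta}=\kappa(F).$$
*For each $c>1$, the supremum of $\kappa(F)$ over the laws allowed by Assumption 2 is $c$.*

*Proof.* The function $\phi(y)=(1-1/(cy))^+$ is a $c$-profile, because $\phi(\rho/c)\le\bar\phi(\rho)\le\phi(\rho)\le\ln^+(c\rho)$. So $\kappa(F)\le c$.

*Upper bound.* Let $\phi\le H$ be a $k$-profile. Run Algorithm 1 with $h(p)=\phi(p/z)$ and $\omega=1+H+k\ln\theta$. Initially $r+k\ln z=H+k\ln M$, and by (5) this quantity never decreases. Thus $r\ge H$ while $z<M$, and Lemma 1 gives
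$$\mathrm{CR}^*(F,\theta)\le1+H+k\ln\theta.\tag{9}$$

*Lower bound.* If $\kappa(F)=1$, use (1). Otherwise fix $1\le k<k'<\kappa(F)$, and choose $B\ge1$ with $(k'-k)\ln(1+B)\ge1$. Apply Lemma 3 with $a=k$ and $\psi(y)=k/y$. We claim that $z>\theta/(Bc^2)$. By (6), the claim gives $\omega\ge k\ln\theta-O(1)$, which suffices.

Suppose that $z\le\theta/(Bc^2)$. By (7), $\phi_0(y)=h(zy)$ satisfies (8) for $\rho\in[1/k,Bc^2]$. In particular, $\phi_0=0$ a.e. on $[1/(ck),1/k]$. Define
$$\phi=\phi_0\mathbf 1_{(1/k,\,Bc]}+\mathbf 1_{(B,\infty)}.$$
Then $\bar\phi=0$ on $(0,1/k]$ and $\bar\phi=\bar\phi_0$ on $[1/k,B]$. Also $\bar\phi\ge\bar\phi_0$ on $[B,Bc]$ and $\bar\phi\ge1$ on $[Bc,\infty)$. So the left side of (8) holds everywhere.

We have $\bar\phi\le\bar\phi_0+1$ on $[B,Bc^2]$ and $\bar\phi=1$ beyond that interval. Hence $\bar\phi(\rho)\le G+1$ for $\rho\ge B$, where $G=G_k(\rho)$. For these $\rho$,
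$$G+1\le k\ln(1+\rho G)+(k'-k)\ln(1+\rho)\le k'\ln\big(1+\rho(G+1)\big).$$
So $G+1\le G_{k'}(\rho)$, and $\phi$ is a $k'$-profile. This contradicts $k'<\kappa(F)$.

*The supremum.* Fix $1\le k<c$ and $s\in(\ln k,w)$. If a $k$-profile exists, Lemma 4 gives
$$\int_{\ln k}^s(1-ke^{-y})\,dy\le k(s+w)^2F(s).$$
The left side is positive and does not depend on $F$. Any law with sufficiently small $F(s)$ therefore has $\kappa(F)\ge k$. □

### D. Uniform Errors

Let $p_t$ be uniform on $[u_t/c,u_t]$. This is the experimental model of [1] when its random draw is read as uniform. Put $b=1-1/c$ and $\gamma=1+b$. Then $\gamma\le c$, and
$$u\bar h(u)=\frac1b\int_{u/c}^uh(p)\,dp.\tag{10}$$

**Theorem 2.** *For uniform errors and all $c>1$ and $\theta\ge1$,*
$$\mathrm{CR}^*(F,\theta)=\begin{cases}\theta,&\theta\le\gamma,\\ \gamma+\ln(\theta/\gamma),&\theta\ge\gamma.\end{cases}$$
*This ratio is attained by a deterministic algorithm that knows only $c$ and $\theta$.*

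*Proof. Lower bound.* Let $\tau=\max\{1,\theta/\gamma\}$ and $\lambda\in(0,1)$. Apply Lemma 3 with $a=1$ and $\psi(y)=\lambda/\min\{y,\tau\}$.

If $z<\tau$, a value $u$ slightly above $z$ has $\bar h(u)=0<1-z/u$, contrary to (7). So $z\ge\tau$, and therefore $\bar h(\tau)=0$. By (2), $h=0$ a.e. on $[\tau/c,\tau]$. Now (7), (10) and $\theta\le\gamma\tau$ give
$$\theta-z\le\theta\bar h(\theta)\le r(\theta-\tau)/b\le r\tau.$$
Substituting into (6),
$$\omega\ge1+r+\lambda\Big(\ln\tau+\frac z\tau-1\Big)\ge\lambda\Big(\ln\tau+r+\frac z\tau\Big)\ge\lambda\Big(\ln\tau+\frac\theta\tau\Big).$$
Letting $\lambda\to1$ gives both cases.

*Upper bound.* If $\theta\le\gamma$, spend everything in the first slot. Otherwise run Algorithm 1 with $\omega=\gamma+\ln(\theta/\gamma)$. Now put $\tau=M/\gamma$ and
$$V(z)=\int_z^M\frac{dy}{\min\{y,\tau\}}=\begin{cases}b+\ln(\tau/z),&z\le\tau,\\(M-z)/\tau,&z\ge\tau.\end{cases}$$
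Initially $r=V(z)$. We choose $h$ so that the hypotheses of Lemma 1 hold and $r\ge V(z)$ is preserved.

*Case 1: $\tau\le z<M$.* Take $h=r\mathbf 1_{(\tau,\infty)}$. For $u\le M$ we have $u/c\le\tau$, so $u\bar h(u)=r(u-\tau)^+/b$. Since $b\tau=M-\tau$, for $z\le u\le M$ we obtain
$$u\bar h(u)\ge\frac{(M-z)(u-\tau)}{M-\tau}\ge u-z.$$
Also, $\bar h(u)>0$ only if $u>\tau$. Hence $V(z)-V(z')=u\bar h(u)/\tau\ge\bar h(u)$.

*Case 2: $z<\tau$.* Let $h_0=0$ on $(0,z]$, and let $h_0=1-c^{-j}$ on $(zc^{j-1},zc^j]$ for $j\ge1$. For $u$ in the $j$th of these intervals,
$$\int_{u/c}^uh_0=(1-c^{1-j})(zc^{j-1}-u/c)+(1-c^{-j})(u-zc^{j-1})=b(u-z).$$
So $\bar h_0(u)=(1-z/u)^+$. Take $h=\min\{r,2h_0\}$.

Let $u\le M$ lie in the $j$th interval. If $j=1$, then $h\ge h_0$ on $(0,u]$ because $r\ge b$. If $j\ge2$, then every $p\in(u/c,u]$ satisfies
$$2h_0(p)\ge2(1-c^{1-j})\ge1-c^{-j}\ge1-z/u.$$
Moreover, $r\ge b+\ln(\tau/z)\ge\ln(M/z)\ge1-z/u$. Thus $\bar h(u)\ge1-z/u$ for every $j$.

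For $\rho\ge1$ we have $2(1-1/\rho)\le\ln(2\rho-1)$: the two sides agree at 1, and their derivatives satisfy $2/\rho^2\le2/(2\rho-1)$. This says that $2(1-1/\rho)\le G_1(\rho)$. Hence $\bar h(u)\le2\bar h_0(u)\le G_1(u/z)$. By (5), $\bar h(u)\le\ln(z'/z)\le V(z)-V(z')$. □

The excess over $1+\ln\theta$ is at most $b-\ln(1+b)$, which is less than $1-\ln2$.

### E. Triangular Errors

**Theorem 3.** *If $D$ is the sum of two independent variables, each uniform on $[0,w/2]$, then*
$$\mathrm{CR}^*(F,\theta)=\ln\theta+\frac{\ln^2c}{8}\ln\ln\theta+O(1).$$

*Proof.* Put $v=w/2$ and $\beta=v^2/2=w^2/8$. The density of $D$ is $\Lambda(d)=(v-|d-v|)^+/v^2$. Hence $F(d)\le d^2/(4\beta)$ for all $d\ge0$.

*Lower bound.* Let $W(x)=x+2\beta\ln(1+\sqrt x)$. Define $\epsilon(x)=\beta/(x+\sqrt x)$ for $x\ge\ell_0$, and $\epsilon(x)=\epsilon(\ell_0)$ for $x<\ell_0$. Then $W'=1+\epsilon$ on $[\ell_0,\infty)$. Choose $\ell_0>1$, depending only on $\beta$, so large that:

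- $\epsilon<\ln2$ and $\epsilon$ is 1-Lipschitz;
- $x+\sqrt x-\beta/2\ge W(x)$ for all $x\ge\ell_0$.

The function $\psi(y)=e^{\epsilon(\ln(\theta/y))}/y$ is then nonincreasing and at most $2/y$. Apply Lemma 3 with $a=2$, so that $C_\psi>0$. Put $\ell=\ln(\theta/z)$ and $\ell_1=\max\{\ell,\ell_0\}$. For large $\theta$, (6) and $e^\epsilon\ge1+\epsilon$ give
$$\omega\ge r+W(\ln(\theta/2))-W(\ell_1)\ge\ln\theta+\beta\ln\ln\theta-\ln2+r-W(\ell_1).$$
If $\ell\le\ell_0$, we are done. Otherwise it suffices to prove $r\ge W(\ell)$.

Write $\epsilon=\epsilon(\ell)$, and note that $1<ze^{-\epsilon}<ze^\epsilon<\theta$. Lemma 3 and continuity give $\bar h(ze^{-\epsilon})=0$. By (2), at the value $u=ze^\epsilon$ the function $h$ can contribute only when $D<2\epsilon$. Therefore
$$\epsilon-\epsilon^2/2\le1-e^{-\epsilon}\le\bar h(u)\le rF(2\epsilon)\le r\epsilon^2/\beta.$$
It follows that $r\ge\beta/\epsilon-\beta/2=\ell+\sqrt\ell-\beta/2\ge W(\ell)$.

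*Upper bound.* We first construct, for every sufficiently large $H$, an $e^{\beta/H}$-profile bounded by $H$.

Let $J=\lceil2/v\rceil$ and $m_j=v^2\min\{j+1,J\}$ for $j\ge0$. Let $I_j$ be the interval of length $m_j/H$ centered at $jv$. Take $H$ large enough that all these lengths are at most $v/2$. Set $\phi_H(e^s)=H$ for $s\in\bigcup_jI_j$, and $\phi_H(e^s)=0$ otherwise. Then
$$g(s):=\bar\phi_H(e^s)=\sum_jH\int_{I_j}\Lambda(s-y)\,dy.$$

For $s\le v/2$, only $I_0=[-\beta/H,\beta/H]$ contributes, and $g(s)$ is the average of $(s-y)^+$ over $y\in I_0$. Hence $s^+\le g(s)\le(s+\beta/H)^+$. Together with (4), this gives (8) for $k=e^{\beta/H}$.

For $s\ge v/2$, compare $g$ with
$$g_0(s)=\sum_jm_j\Lambda(s-jv)=\min\{s,Jv\}.$$
The last identity holds because both sides agree at nonnegative multiples of $v$ and are linear between them. Since $\Lambda$ is Lipschitz and at most three terms contribute at each $s$, we have $|g-g_0|=O(1/H)$ uniformly.

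On this range, $g_0$ satisfies (8) for $k=1$ with a uniform positive margin. On the left,
$$g_0(s)-(1-e^{-s})\ge\min\{v/2-1+e^{-v/2},\,1\}>0.$$
On the right, let $\eta>0$ be the minimum of $\ln(1+xe^x)-x$ over $x\in[v/2,Jv]$. For $x=g_0(s)\le s$, the number $x+\eta$ solves (3) with $k=1$ and $\rho=e^s$. Thus $g_0(s)+\eta\le G_1(e^s)$. Consequently $\phi_H$ is the required profile for all $H\ge H_0$, where $H_0$ depends only on $c$.

Now let
$$V(\ell)=H_0+\int_0^\ell e^{\beta/(H_0+y)}\,dy,$$
and run Algorithm 1 with $\omega=1+V(\ln\theta)$. When $\ell=\ln(M/z)>0$, use $h(p)=\phi_{H_0+\ell}(p/z)$. Initially $r=V(\ell)$. If a slot changes $\ell$ to $\ell'>0$, then (5) gives
$$\bar h(u)\le e^{\beta/(H_0+\ell)}(\ell-\ell')\le V(\ell)-V(\ell').$$
So $r\ge V(\ell)\ge H_0+\ell$ while $\ell>0$, and Lemma 1 applies. Finally, $V(\ln\theta)=\ln\theta+\beta\ln\ln\theta+O(1)$. □

### F. Forecast-Only Algorithms

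The algorithms above use the realized values. We now show that this is necessary. An algorithm without feedback that sees an unusually high forecast cannot tell whether it came from a single good slot or from one of many.

**Theorem 4.** *Under Assumptions 1 and 2, the optimal ratio of forecast-only algorithms for ORP\* is at least $(k_F-o(1))\ln\theta$, where*
$$k_F=\sup_{d>0}\frac1{e^{-d}+2dF(d)}>1.$$
*It is at most $(1+\ln(c\theta))/\mathbb Ee^{-D}$.*

*Proof.* The forecasts range over a factor of at most $c\theta$. With this range, CRT is feasible and maintains $\sum_tp_tx_t=\max_tp_t/(1+\ln(c\theta))$ [1, Eq. (2) and Lemma 2]. The upper bound follows from $u_t\ge p_t$ and $\mathbb E\max_tp_t\ge\mathbb Ee^{-D}\max_tu_t$.

We have $k_F>1$ because $F(d)\to0$ as $d\to0$. Fix $k>1$ and $d>0$ with $k(e^{-d}+2d\pi)<1$, where $\pi=F(d)$. Then $0<\pi<1$. We prove that $\omega\ge k\ln\theta-O(1)$.

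*Choice of a prefix.* Let $G^\eta(\rho)$ be the largest $S\ge0$ with $S\le k\ln(1+\rho S)+\eta$. It decreases to $G_k(\rho)$ as $\eta\downarrow0$. Put $S_0=G^\eta(1/k)$ and $S_1=G^\eta(e^d/k)$. By (4), we can fix $\eta>0$ so small that
$$A:=1-(k+S_0)e^{-d}>\pi S_1.\tag{11}$$

Among the inputs that begin with $k$, choose $\sigma$ whose state is within $\eta$ of the infimum of $r+k\ln z$. Comparison with the one-slot input gives $k\ln z\le\omega+2k\ln k+\eta$. It therefore suffices to show that $z>ke^{-d}\theta$.

Suppose otherwise. Then $u^-=z/k$ and $u^+=e^du^-$ lie in $[1,\theta]$. Define the *cost* of a continuation of $\sigma$ as $\omega$ times the expected spending on it. By the choice of $\sigma$, a continuation with values at most $\rho z$ costs at most $G^\eta(\rho)$. So continuations using only $u^-$ cost at most $S_0$, and those using $u^-$ and $u^+$ cost at most $S_1$.

Let $\nu^\pm$ be the law of the forecast at value $u^\pm$. Call a forecast *high* if it exceeds $u^-$. This has probability 0 under $\nu^-$ and probability $\pi$ under $\nu^+$. Let $\nu'$ be $\nu^+$ conditioned on not being high. By Assumption 2, $\nu'\ll\nu^-$.

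*One good slot.* Let $h_j(p)\in[0,\omega]$ be $\omega$ times the expected spending at forecast $p$, after $\sigma$ and $j-1$ slots of value $u^-$. Competitiveness on the input that then ends with $u^+$ gives
$$z+u^-S_0+u^+\!\int h_j\,d\nu^+\ge u^+,$$
that is, $\int h_j\,d\nu^+\ge A$.

Also $\sum_j\int h_j\,d\nu^-\le S_0$, so $h_j\to0$ in $\nu^-$-measure. Boundedness and $\nu'\ll\nu^-$ imply $\int h_j\,d\nu'\to0$. Therefore $A_j=\int_{\rm high}h_j\,d\nu^+$ satisfies $\liminf_jA_j\ge A$.

*Many good slots.* Fix $K>0$. Continue $\sigma$ with $n$ slots whose values are independently $u^+$ with probability $\alpha=K/n$ and $u^-$ otherwise. Given that none of the first $j-1$ new forecasts is high, these forecasts are i.i.d. with law $(1-\alpha')\nu^-+\alpha'\nu'$, where $\alpha'=\alpha(1-\pi)/(1-\alpha\pi)\le\alpha$.

Put $Y=d\nu'/d\nu^-$. The Hellinger affinity of this law with $\nu^-$ is
$$\int\sqrt{1+\alpha'(Y-1)}\,d\nu^-=1-o(1/n).$$
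This follows by dominated convergence from $|\sqrt{1+x}-1|\le|x|$ and $\int(Y-1)\,d\nu^-=0$.

Affinity is multiplicative over products, and affinity $\varrho$ implies total variation distance at most $\sqrt{1-\varrho^2}$ [12]. So the conditional law of these forecasts is within total variation distance $\zeta_n$ of $(\nu^-)^{\otimes(j-1)}$, where $\zeta_n\to0$ does not depend on $j\le n$.

The algorithm sees only forecasts. Counting only its spending at the first high forecast, the expected cost of the continuation is therefore at least
$$\sum_{j=1}^n(1-\alpha\pi)^{j-1}\alpha\,(A_j-\omega\zeta_n).$$
As $n\to\infty$, the lower limit of this sum is at least $A(1-e^{-K\pi})/\pi$. By (11), this exceeds $S_1$ for large $K$. Some fixed continuation thus costs more than $S_1$, a contradiction. □

For uniform errors, $F(d)=(1-e^{-d})/b$ on $[0,w]$. Taking $d=b/4$ shows that the optimal forecast-only coefficient lies between $1+\tanh(b/8)$ and $1/(1-b/2)$. With feedback it is 1, by Theorem 2.

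## IV. Bounds for General ORP with $\delta\le\Delta$

### A. Upper Bounds

The PARL scheme of [1] splits the budget among parallel copies of ORP\*. We route slots to the copies by past true values instead of forecasts, so that each copy faces a fixed input.

**Theorem 5.** *Under Assumptions 1 and 2, if $\delta$ is rational, then*
$$1+\ln\theta\le\mathrm{CR}_\delta(F,\theta)\le\mathrm{CR}^*(F,\theta).$$

*Proof.* The lower bound is (1). Write $\delta=m/N$, and run $N$ copies of an $\omega$-competitive algorithm for ORP\*, each with budget $1/N$. The *record* of a copy is the largest value it has received, or 0 if it has received none. Send each slot to the $m$ copies with the smallest records, breaking ties by index. Both spending constraints hold.

The routing does not depend on the errors. Hence a copy with final record $y$ earns at least $y/(N\omega)$ in expectation.

A slot of value $u$ replaces each of the $m$ smallest records $y$ by $\max\{y,u\}$. This is the same as inserting $m$ copies of $u$ and deleting the $m$ smallest entries. The records are therefore the $N$ largest entries of the list that contains $N$ zeros and $m$ copies of every value. Their sum is $NQ^*$. □

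### B. Lower Bound

**Theorem 6.** *Under Assumptions 1 and 2, suppose that $\liminf_{d\downarrow0}F(d)/d^2=0$. Then, for every fixed $\delta\in(0,1]$,*
$$\liminf_{\theta\to\infty}\frac{\mathrm{CR}_\delta(F,\theta)}{\ln\theta}>1.$$

*Proof.* By the hypothesis, we can choose $\epsilon>0$ such that, with $k=e^\epsilon$,
$$6k^3(3\epsilon+w)^2F(3\epsilon)<\delta\epsilon^2.\tag{12}$$
Put $\lambda=(k-1)/2$ and $a=k/\delta$, and let $\theta\ge a$. Let $(z,r,q)$ minimize
$$\Psi=r+k\ln z-\lambda\ln q$$
over the set $\mathcal S$ of Lemma 2. Then $k\le q\le z$, so the minimum is at least $(k-\lambda)\ln z$. The one-slot input has state $(ag,\omega-g,k)$ for some $g>0$, so the minimum is at most $\omega+k\ln(ak)$. Since $k-\lambda>1$, it suffices to show that $z>\theta/(ck^2)$.

Suppose otherwise, and take $h$ from Lemma 2. For $\rho\in[1/k,ck^2]$, the value $u=\rho z$ lies in $[1,\theta]$. Write $g=\bar h(u)$ and $q'=q+\delta(u-q)^+$. Minimality gives
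$$g+\lambda\ln(q'/q)\le k\ln(1+\rho g).\tag{13}$$
In particular $g\le G_k(\rho)$, so Lemma 4 applies to $\phi(y)=h(zy)$ with $s=3\epsilon$. Averaging over $y\in[2\epsilon,3\epsilon]$, we find $\rho\in[k,k^2]$ with
$$g\le k(3\epsilon+w)^2F(3\epsilon)/\epsilon.$$

At this $\rho$ we have $u\ge kq$, so $q'/q\ge1-\delta+\delta k\ge k^\delta$. Now (13) yields
$$\lambda\delta\epsilon\le(k\rho-1)g\le(k^3-1)g\le6k^2\lambda g.$$
The two bounds on $g$ contradict (12). □

**Corollary 1.** *Fix $c>1$ and $n\ge1$. If $D$ is the sum of $n$ independent variables, each uniform on $[0,w/n]$, then*
$$\mathrm{CR}^*(F,\theta)-\ln\theta=\begin{cases}\Theta(1),&n=1,\\[2pt] \frac{\ln^2c}{8}\ln\ln\theta+O(1),&n=2,\\[2pt] \Theta(\ln\theta),&n\ge3.\end{cases}$$

*Proof.* For $n=1$, let $J=\lceil1/w\rceil$ and $\phi(e^s)=w\min\{\lceil s^+/w\rceil,J\}$. Then $\bar\phi(e^s)=\min\{s^+,Jw\}$, so $\phi$ is a 1-profile by (4). Now apply (9) and (1).

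The case $n=2$ is Theorem 3. For $n\ge3$ we have $F(d)=O(d^n)$, so Theorem 6 gives the lower bound and Theorem 1 gives the upper bound. □

The laws in Corollary 1 have the same support and the same mean, and their variance decreases with $n$. Errors of smaller variance can thus force an asymptotically worse competitive ratio.

## V. Performance Evaluation

We evaluate the proved bounds at the relative error $0.1$ used in the experiments of [1], which gives $c=11/9$. The entries are for ORP\* and are rounded values of the formulas above, not simulation results.

| Error law | Algorithms | Competitive ratio |
|---|---|---|
| Any | CRT, guarantee of [1] | at most $1.222\,(1+\ln(c\theta))$ |
| Worst case over laws | All | optimal coefficient of $\ln\theta$ has supremum $1.222$ |
| Uniform | Forecast-only | optimal coefficient of $\ln\theta$ between $1.022$ and $1.1$ |
| Triangular logarithmic | All | optimum $\ln\theta+0.0050\ln\ln\theta+O(1)$ |
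| Uniform, $\theta\ge13/11$ | All | optimum $\ln\theta+1.0148$ |

With uniform errors and feedback, the 22% multiplicative loss in the guarantee of [1] is replaced by an additive loss of about $0.0148$, and no algorithm loses less. The two guarantees differ in kind. That of [1] holds for every error realization, while ours holds in expectation and requires the error law.

## VI. Conclusion

We studied budgeted online provisioning with linear adversarial utilities and independent forecast errors of known law. Without a per-slot cap, we characterized the optimal coefficient of $\ln\theta$, found the exact ratio for uniform errors, and found the ratio up to an additive constant for triangular logarithmic errors. The factor $c$ of [1] can disappear from the leading term, but only for algorithms that use the realized values. For other error laws, nearly all of it is necessary. The exact coefficient for general laws under a per-slot cap, and for forecast-only algorithms, remains open.
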